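\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\aD}{\mathrm{aD}}
\newcommand{\pD}{\mathrm{pD}}
\newcommand{\XpD}{\widehat{\mathrm{XpD}}}
\newcommand{\hPhi}{\widehat{\Phi}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Extrapolation Bound\\ for the Standardized Polar Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polar depth of Cl\'emen\c{c}on, Fern\'andes, Mozharovskyi and Sabourin orders the extreme values of a random vector. Their main theorem is a finite-sample bound for an estimator of this depth that extrapolates beyond the data when the margins are unknown. Its proof rests on a concentration theorem for the rank-based empirical angular measure and on several estimates from spherical geometry. We give a short proof that uses none of these. One martingale inequality controls the ranks, a rescaling of normal vectors controls the test point, and Fubini's theorem gives the geometric constants. The bias terms are unchanged and the explicit constants are smaller. The printed statement needs two corrections, both of which we show to be necessary. The same proof also gives a deviation term of order $k^{-1/2}$, with no logarithm and no condition on the support of the angular measure.
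\end{abstract}

\tableofcontents

\section{Introduction}

A statistical depth, in the tradition of Tukey \cite{Tukey}, orders the points of $\R^d$ from the most central to the most outlying. An empirical depth carries little information far from the sample, and extreme value theory has been used to extrapolate it there \cite{ELL,HE}. For this purpose Cl\'emen\c{c}on, Fern\'andes, Mozharovskyi and Sabourin \cite{CFMS} introduced the \emph{polar depth}, which respects the product form of heavy-tailed limit laws. The result they designate as their main one, \cite[Theorem 5.1]{CFMS}, bounds the error of the extrapolated depth after the margins have been standardized from the data.

The difficulty is that standardization displaces both the sample points and the test point. In \cite{CFMS}, the first displacement is handled by quoting the main theorem of \cite{CJLSS}, and the second by a construction on the sphere. Two separate computations of spherical areas supply the constants.

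In this paper we treat both displacements as \emph{relative errors in each coordinate}. This leads to three simplifications.
\begin{enumerate}
\item The relative error of an empirical distribution function is a reverse martingale. One maximal inequality therefore controls all the coordinates of a sample point, however small some of them are. This replaces the appeal to \cite[Theorem 3.1]{CJLSS} by a direct argument in which the boundary of the orthant plays no role.
\item A relative error in the test point is undone exactly by rescaling the normal vector of a halfspace. This reduces \cite[Proposition A.2 and Lemma B.9]{CFMS} to a few lines.
\item The area of a subset of the sphere is proportional to the volume of the cone over it, which Fubini's theorem bounds at once. This replaces the Gaussian and geodesic computations of \cite[Lemmas B.7 and B.8]{CFMS}.
\end{enumerate}
The finite-sample proof uses only the inequalities of Doob, Chernoff--Bernstein and Vapnik--Chervonenkis. It invokes no lemma or theorem of \cite{CFMS} or \cite{CJLSS}.

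The paper is organized as follows. Section~\ref{sec:background} fixes the notation and reviews earlier work. Section~\ref{sec:tail} treats the tail limit of the polar depth, which shows that the bias vanishes. Section~\ref{sec:main} states the main theorem and compares it with the version printed in \cite{CFMS}, including the two corrections. Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix, where the proof of the main theorem consists of Sections~\ref{app:main} and~\ref{app:angular} and the two lemmas of Appendix~\ref{app:aux}.

\section{Background and Preliminaries}\label{sec:background}

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, $\theta(y)=y/\|y\|$, and $e_1,\dots,e_d$ is the canonical basis. The unit sphere is $\Sp$ and its surface measure is $\sigma$. We set
\[
\Sp_+=\Sp\cap[0,\infty)^d,\qquad \Sp^\tau=\{w\in\Sp_+:\min_jw_j>\tau\},\qquad H_u=\{y:\langle u,y\rangle\ge0\}.
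\]
For a measure $\varphi$ on $\Sp$ we write $\varphi(H_u)$ for $\varphi(H_u\cap\Sp)$. The letter $C$ denotes universal constants.

We use the Vapnik--Chervonenkis (VC) inequality in its usual form \cite[Section 3]{BBL}. If $Z_1,\dots,Z_m$ are i.i.d.\ with law $Q$ and the class $\mathcal A$ has VC dimension at most $\kappa$, where $\kappa\ge1$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:VC}
\sup_{A\in\mathcal A}\Big|\sum_{i\le m}\un\{Z_i\in A\}-mQ(A)\Big|\le C\sqrt{m\,(\kappa+\log(1/\delta))}.
\end{equation}

\subsection{Angular and Polar Depths}

Let $\varphi$ be a finite measure on $\Sp$ and $\pi$ a measure on $\R^d$ that is finite away from the origin. The angular halfspace depth \cite{Small,NL} and the polar depth \cite{CFMS} of $y\ne0$ are
\[
\aD(y;\varphi)=\inf_{u\in\Sp:\,y\in H_u}\varphi(H_u),\qquad
\pD(y;\pi)=\inf_{u\in\Sp:\,y\in H_u}\pi\{z\in H_u:\|z\|\ge\|y\|\}.
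\]

\subsection{Marginal Standardization and Ranks}

Let $X\sim P$ have continuous marginal survival functions $p_j$. Put $v(x)=(1/p_j(x_j))_{j\le d}$, so that $V=v(X)$ has unit Pareto margins, and let $P_V$ be the law of $V$. As in \cite{CFMS}, $V$ is assumed regularly varying: $t\,\PP(V\in tA)\to\mu(A)$ as $t\to\infty$, for every Borel set $A$ bounded away from $0$ with $\mu(\partial A)=0$.

In polar coordinates $\mu=r^{-2}dr\otimes\Phi$. The \emph{angular measure} $\Phi$ (written $\Phi_{\mathrm s}$ in \cite{CFMS}) is carried by $\Sp_+$ and satisfies $\int w_j\,d\Phi=1$ for all $j$. Conversely, every measure on $\Sp_+$ with these moments is an angular measure \cite[Chapter 5]{Resnick}. Since $\sum_jw_j\ge1$ on $\Sp_+$, we have $\Phi(\Sp)\le d$.

Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$, let $V_i=v(X_i)$, and let $1\le k\le n$. The rank-transformed sample and the empirical angular measure are
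\[
\widehat V_{ij}=\frac{n+1}{1+\#\{l:X_{lj}\ge X_{ij}\}},\qquad
\hPhi(A)=\frac1k\sum_{i\le n}\un\big\{\|\widehat V_i\|\ge n/k,\ \theta(\widehat V_i)\in A\big\}.
\]
The proofs are unchanged if the $1$ in the denominator is dropped, as it is in \cite{CJLSS}.

\subsection{The Empirical Angular Measure -- Related Works}

The closest earlier works are \cite{CFMS} and \cite{CJLSS}, and we know of no other proof of the main theorem. We keep the error decomposition of \cite{CFMS}. We also keep the idea of enclosing a random set between two deterministic \emph{framing sets} and integrating the gap between them. This idea is due to Einmahl, de Haan and Piterbarg \cite{EHP} for $d=2$, and to \cite{CJLSS} in the present form. The framing sets are part of the statement to be proved, since they define its bias term.

We depart from \cite{CJLSS} in how the enclosure is proved. There, a concentration inequality for rare events is applied to the tail of each margin, and the sets must stay away from the boundary of the orthant. We use instead Wellner's ratio inequality \cite{Wellner}, whose short proof we include, together with standard dyadic peeling. Weighted marginal processes already appear in the asymptotic theory of \cite{EHP}. Relative errors of the margins are also used by Quaini and Zhou \cite{QZ} to prove consistency of rank-based angular statistics.

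The rescaling of normal vectors is the observation behind Small's linear invariance of the angular depth \cite{Small}; see also \cite{NL}. Conditioning on the number of extreme points is taken from Lhaut, Sabourin and Segers \cite{LSS}.

\section{Tail Behavior of the Polar Depth}\label{sec:tail}

The following result is an analogue of \cite[Proposition 2]{HE} for the polar depth. It follows from a classical compactness argument for uniformity in weak convergence; compare \cite{BT,NL}.

\begin{proposition}[Tail limit]\label{prop:tail}
Let $Q$ be a regularly varying law on $\R^d$, with $b(t)Q(t\,\cdot)\to\nu$. If $\nu(\partial H_u)=0$ for all $u\in\Sp$, then for every $\lambda>0$,
\[
\sup_{\|x\|\ge\lambda}\big|b(t)\,\pD(tx;Q)-\pD(x;\nu)\big|\xrightarrow[t\to\infty]{}0 .
\]
\end{proposition}

Take $Q=P_V$, $b(t)=t$ and $\|x\|=1$. It follows that, whenever $\Phi$ has a density,
\begin{equation}\label{eq:B1}
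B_1(t):=\sup_{\|y\|\ge t,\ y\ne0}\big|\,\|y\|\,\pD(y;P_V)-\aD(y;\Phi)\big|\xrightarrow[t\to\infty]{}0 .
\end{equation}
The uniformity hypothesis \cite[Assumption 5.1]{CFMS} is therefore not needed.

\begin{remark}[On the smoothness hypothesis]
Proposition~\ref{prop:tail} gives the conclusions of \cite[Theorem 4.1]{CFMS} without strong regular variation. That theorem imposes the hyperplane condition on $Q$ rather than on $\nu$, which is not enough. If $Q$ has two independent unit Pareto coordinates, then $\pD(te_1;Q)\le Q(H_{-e_2})=0$. Yet $\pD(e_1;\nu)>0$, because $\nu$ charges the ray through $e_1$.
\end{remark}

\section{Extrapolating the Standardized Polar Depth}\label{sec:main}

\subsection{Assumptions and Framing Sets}

\begin{assumption}[Angular density]\label{as:density}
The measure $\Phi$ has a bounded density $\phi$ with respect to $\sigma$, and $\tau\in[0,1)$ is such that $\Phi(\Sp_+\setminus\Sp^\tau)=0$. We set $M=\|\phi\|_\infty\,\sigma(\Sp_+)$.
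\end{assumption}

In \cite{CFMS} one has $\tau>0$. We also allow $\tau=0$, which places no restriction on the support.

For $u\in\Sp$ and $\eps\in\R$, let
\[
A_u(\eps)=\big\{w\in\Sp_+:\ \min_jw_j>\tau-\eps,\ \langle u,w\rangle\ge-\sqrt d\,\eps\big\}.
\]
These sets increase with $\eps$, and $A_u(0)=H_u\cap\Sp^\tau$. Since $\Sp^\tau$ is nonempty, $\tau<d^{-1/2}$. Hence $A_u(\eps)=\Sp_+$ and $A_u(-\eps)=\emptyset$ as soon as $\eps>d^{-1/2}$. The constant denoted $c(d)$ in \cite{CFMS} is
\[
c=\sup_{u\in\Sp,\ \eps>0}\eps^{-1}\,\Phi\big(A_u(\eps)\setminus A_u(-\eps)\big).
\]
Given $\eta,a\in(0,1)$ and $\gamma\in\{2/3,1\}$, the framing sets and the associated bias are
\begin{gather*}
\Gamma_u^\pm=\Big\{y:\ \|y\|\ge\frac1{1\pm a},\ \ \theta(y)\in A_u\big(\pm\eta\|y\|^\gamma\big)\Big\},\\
B(k,n)=\sup_{u\in\Sp,\ \pm}\Big|\frac nk\,\PP\Big(V\in\frac nk\Gamma_u^\pm\Big)-\mu(\Gamma_u^\pm)\Big|.
\end{gather*}
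The sets used in \cite{CFMS,CJLSS} have $\gamma=1$. For either value of $\gamma$, the bias $B(k,n)$ tends to $0$ as $n/k\to\infty$ and $\eta,a\to0$; see Section~\ref{app:tail}.

\subsection{Finite-Sample Bounds}

The standardized polar depth is $\pD_s(x;P)=\pD(v(x);P_V)$. Given estimators $\tilde p_j$ of the $p_j$, put $\tilde v(x)=(1/\tilde p_j(x_j))_{j\le d}$ and
\[
\XpD{}^\tau_s(x)=\frac{\aD(\tilde v(x);\hPhi^\tau)}{\|\tilde v(x)\|},\qquad\text{where }\hPhi^\tau=\hPhi(\,\cdot\cap\Sp^\tau).
\]
Note that $\hPhi^0=\hPhi$.

\begin{theorem}[Extrapolation bound]\label{thm:main}
Let Assumption~\ref{as:density} hold, and let $\delta_1,\delta_2,h\in(0,1)$. Let $\Omega\subset\R^d$ be a possibly random set such that, with probability at least $1-\delta_1$,
\begin{equation}\label{eq:h}
\max_{j\le d}\,\sup_{x\in\Omega}\big|\tilde p_j(x_j)/p_j(x_j)-1\big|\le h .
\end{equation}
Put $\ell=\log((d+1)/\delta_2)$ and suppose that
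\begin{equation}\label{eq:param}
k\eta^2\ge36(\ell+3),\qquad 4\eta/3\le a<1 .
\end{equation}
Then, with probability at least $1-\delta_1-\delta_2$, for all $t\ge0$,
\begin{multline}\label{eq:main}
\sup_{x\in\Omega,\ \|\tilde v(x)\|\ge t}\|\tilde v(x)\|\,\big|\XpD{}^\tau_s(x)-\pD_s(x;P)\big|\\
\le D+B(k,n)+\frac h{1-h}\Big(\Phi(\Sp)+2d^{3/2}M\Big)+\frac{B_1(t(1-h))}{1-h},
\end{multline}
where
\[
D=Cda+\int_0^1\min\big(d,\ c\,\eta\,s^{-\gamma}\big)\,ds\qquad\text{and}\qquad c\le4d^2M .
\]
\end{theorem}

The first choice of parameters below gives the theorem of \cite{CFMS}. The second comes at no extra cost.

\begin{corollary}[Two choices of framing sets]\label{cor}\leavevmode
\begin{enumerate}
\item Let $\tau>0$, $\gamma=1$ and $\rho\in[\tau/2,\tau)$. Take $\eta=3\Delta$ and $a=4(\Delta+1/k)$, where
\[
\Delta=\frac{60+2\sqrt\ell}{\sqrt{k\rho}}+\frac{2\ell}{3k}.
\]
These are the values in \cite[Theorem 3.1]{CJLSS}, so $B(k,n)$ is exactly the bias term of \cite[Theorem 5.1]{CFMS}. Assume $a<1$ and $c\eta<1$, which are two of the side conditions that \cite{CFMS} inherits from \cite{CJLSS}. Then \eqref{eq:main} holds with
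\begin{equation}\label{eq:D}
D\le C\sqrt{\frac{\ell}{k\tau}}\,\Big(d+c\,\big(\log(d/c)+\log k\big)\Big).
\end{equation}
\item Let $\tau\ge0$, $\gamma=2/3$ and $k>64(\ell+3)$. Take $\eta=6\sqrt{(\ell+3)/k}$ and $a=4\eta/3$. Then \eqref{eq:main} holds with
\[
D\le C\,(d+c)\sqrt{\ell/k}.
\]
\end{enumerate}
\end{corollary}

It is asked in \cite[Section 3.2]{CJLSS} whether the factor $\log k$ is an artifact of the analysis. The second choice removes it for halfspaces (see Proposition~\ref{prop:angular}), provided the bias is measured on the sets with $\gamma=2/3$.

\subsection{Comparison with the Printed Statement}

The bias terms in Corollary~\ref{cor}(1), and their coefficients, are those of \cite[Theorem 5.1]{CFMS}. The coefficient of $d^{3/2}M$ is $2$ instead of $64\sqrt2/(3\pi)\approx9.6$. Our bound on $c$ is below the first summand, about $4.8\,d^2M$, of the bound given there. The range $h<1/8$ becomes $h<1$. We have read the prefactor $n/k$ in their definition of $\hPhi$ as $1/k$, and $\sigma_d$ as the surface measure. Two further differences are corrections.

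\begin{remark}[A misplaced parenthesis]
The bound on $D$ printed in \cite{CFMS} is
\[
\frac{C\ell}{\sqrt k}\Big((d+1)^{5/4}+\tau^{-1/2}\big(d+c\log(d/c)+\log k\big)\Big).
\]
It is presented as a simplification of the bound in \cite{CJLSS}, where $c$ also multiplies $\log k$. The printed form cannot be right, since it is negative when $c$ is large and $k$ is of order $c^3$. Once $c$ multiplies both logarithms, it follows from \eqref{eq:D}, because $\ell\ge1$.
\end{remark}

\begin{remark}[The estimator and the bias must use the same $\tau$]
The printed statement pairs the untruncated estimator $\XpD{}^0_s$ with the bias for $\tau>0$. Its proof \cite[Section A.3.5]{CFMS} replaces $H_u$ by $H_u\cap\Sp^\tau$. This is harmless for $\Phi$, but it turns $\hPhi$ into $\hPhi^\tau$. There are two natural repairs: truncate the estimator, or keep the estimator and take $\tau=0$ in the bias. Theorem~\ref{thm:main} proves both. It also yields the printed pairing once the observable term $\hPhi(\Sp_+\setminus\Sp^\tau)$ is added to the bound, since this term bounds $|\aD(\cdot;\hPhi)-\aD(\cdot;\hPhi^\tau)|$. The next proposition shows that some repair is needed.
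\end{remark}

\begin{proposition}[The printed pairing fails]\label{prop:counter}
For $d=2$ there are $\tau>0$, a measure $\Phi$ satisfying Assumption~\ref{as:density}, and laws $P^{(n)}$ with angular measure $\Phi$, with the following property. In the setting of Corollary~\ref{cor}(1), with $\tilde p_j=p_j$ and suitable $k,h,t$, inequality \eqref{eq:main} with $\XpD{}^0_s$ in place of $\XpD{}^\tau_s$ fails with probability tending to $1$ along a sequence $n\to\infty$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Marginal standardization produces relative errors in each coordinate. Such errors are controlled by a martingale, and halfspaces through the origin absorb them by a change of normal vector. Together with the VC inequality and a bound on the mass of slabs, these two facts give the extrapolation bound. As in \cite{CFMS}, rates for the bias terms would require second-order assumptions, which we have not considered.

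\begin{thebibliography}{99}

\bibitem{BT} P.~Billingsley and F.~Tops{\o}e. Uniformity in weak convergence. \emph{Z. Wahrsch. Verw. Gebiete}, 7:1--16, 1967.

\bibitem{BBL} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375, 2005.

\bibitem{CFMS} S.~Cl\'emen\c{c}on, C.~Fern\'andes, P.~Mozharovskyi and A.~Sabourin. Polar depth for potentially heavy-tailed data. arXiv:2606.00343, 2026.

\bibitem{CJLSS} S.~Cl\'emen\c{c}on, H.~Jalalzai, S.~Lhaut, A.~Sabourin and J.~Segers. Concentration bounds for the empirical angular measure with statistical learning applications. \emph{Bernoulli}, 29(4):2797--2827, 2023. arXiv:2104.03966.

\bibitem{EHP} J.~H.~J. Einmahl, L.~de Haan and V.~I. Piterbarg. Nonparametric estimation of the spectral measure of an extreme value distribution. \emph{Ann. Statist.}, 29(5):1401--1423, 2001.

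\bibitem{ELL} J.~H.~J. Einmahl, J.~Li and R.~Y. Liu. Bridging centrality and extremity: refining empirical data depth using extreme value statistics. \emph{Ann. Statist.}, 43(6):2738--2765, 2015.

\bibitem{HE} Y.~He and J.~H.~J. Einmahl. Estimation of extreme depth-based quantile regions. \emph{J. R. Stat. Soc. Ser. B}, 79(2):449--461, 2017.

\bibitem{LSS} S.~Lhaut, A.~Sabourin and J.~Segers. Uniform concentration bounds for frequencies of rare events. \emph{Statist. Probab. Lett.}, 189:109610, 2022.

\bibitem{NL} S.~Nagy and P.~Laketa. Theoretical properties of angular halfspace depth. \emph{Bernoulli}, 31(2):1007--1031, 2025.

\bibitem{QZ} A.~Quaini and C.~Zhou. Anchored geodesic analysis for multivariate extremes. arXiv:2607.13112, 2026.

\bibitem{Resnick} S.~I. Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.

\bibitem{Small} C.~G. Small. Measures of centrality for multivariate and directional distributions. \emph{Canad. J. Statist.}, 15(1):31--39, 1987.

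\bibitem{Tukey} J.~W. Tukey. Mathematics and the picturing of data. In \emph{Proceedings of the International Congress of Mathematicians}, volume 2, pages 523--531, 1975.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Wellner} J.~A. Wellner. Limit theorems for the ratio of the empirical distribution function to the true distribution function. \emph{Z. Wahrsch. Verw. Gebiete}, 45:73--88, 1978.

\end{thebibliography}

\appendix

\section{Proofs and Intermediate Results}

\subsection{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

We use the extended continuous mapping theorem \cite[Theorem 1.11.1]{VW} in the following form. Suppose that finite measures $\pi_n$ converge weakly to $\pi$, and that for $\pi$-almost every $y$ we have $\un_{K_n}(y_n)\to\un_K(y)$ whenever $y_n\to y$. Then $\pi_n(K_n)\to\pi(K)$.

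Let $\nu_t=b(t)Q(t\,\cdot)$ and $K_{r,u}=\{y\in H_u:\|y\|\ge r\}$, with $K_{\infty,u}=\emptyset$. Since $b(t)\pD(tx;Q)=\pD(x;\nu_t)$, it suffices to show that $(\nu_t-\nu)(K_{r,u})\to0$ uniformly on $[\lambda,\infty]\times\Sp$. By compactness we may argue along sequences $t_n\to\infty$ and $(r_n,u_n)\to(r,u)$.

Spheres centered at $0$ are $\nu$-null by homogeneity, so $\nu_{t_n}\to\nu$ weakly on $\{\|y\|\ge\lambda\}$. The condition on the indicators holds outside the null set $\{\|y\|=r\}\cup\partial H_u$. Hence $\nu_{t_n}(K_{r_n,u_n})$ and $\nu(K_{r_n,u_n})$ both tend to $\nu(K_{r,u})$. \qed

\medskip
The same argument with $K_n=\Gamma^\pm_{u_n}$ shows that $B(k,n)\to0$ as $n/k\to\infty$ and $\eta,a\to0$. One only has to add the $\mu$-null sets $\{\theta(y)_j=\tau\}$ to the exceptional set.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\textbf{Intermediate result.} The next proposition is proved in Section~\ref{app:angular}.

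\begin{proposition}[Empirical angular measure of halfspaces]\label{prop:angular}
Under Assumption~\ref{as:density} and \eqref{eq:param}, with probability at least $1-\delta_2$,
\[
\sup_{u\in\Sp}|\hPhi^\tau(H_u)-\Phi(H_u)|\le D+B(k,n).
\]
\end{proposition}

\noindent\textbf{Main argument.} The bound on $c$ is part of Lemma~\ref{lem:slab}. Work on the event where \eqref{eq:h} and Proposition~\ref{prop:angular} both hold. Fix $x\in\Omega$ with $\|\tilde v(x)\|\ge t$, and write
\[
v=v(x),\qquad\tilde v=\tilde v(x),\qquad q=\|\tilde v\|/\|v\|,\qquad\beta=h/(1-h).
\]
By \eqref{eq:h}, $(1-h)\tilde v_j\le v_j\le(1+h)\tilde v_j$. So the ratios $v_j/\tilde v_j$, $\tilde v_j/v_j$ and $q$ all lie within $\beta$ of $1$, and $\|v\|\ge t(1-h)$. The quantity to be bounded is the absolute value of
\begin{align*}
\aD(\tilde v;\hPhi^\tau)-q\|v\|\,\pD(v;P_V)
={}&\big[\aD(\tilde v;\hPhi^\tau)-\aD(\tilde v;\Phi)\big]+\big[\aD(\tilde v;\Phi)-\aD(v;\Phi)\big]\\
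&+(1-q)\,\aD(v;\Phi)+q\big[\aD(v;\Phi)-\|v\|\,\pD(v;P_V)\big].
\end{align*}
In absolute value, the first term is at most $D+B(k,n)$ by Proposition~\ref{prop:angular}. The third is at most $\beta\,\Phi(\Sp)$. The fourth is at most $B_1(t(1-h))/(1-h)$ by the definition of $B_1$.

For the second term, take $u\in\Sp$ with $v\in H_u$ and set $u'_j=u_jv_j/\tilde v_j$. Then $u'\ne0$,
\[
\langle u',\tilde v\rangle=\langle u,v\rangle\ge0\qquad\text{and}\qquad\|u'-u\|\le\beta .
\]
Thus $\tilde v\in H_{u'}$, and every unit vector $w\in H_{u'}\setminus H_u$ satisfies $-\beta\le\langle u,w\rangle<0$. Lemma~\ref{lem:slab} gives
\[
\aD(\tilde v;\Phi)\le\Phi(H_{u'})\le\Phi(H_u)+2d^{3/2}M\beta .
\]
Take the infimum over $u$, then exchange $v$ and $\tilde v$. The second term is therefore at most $2d^{3/2}M\beta$ in absolute value, and \eqref{eq:main} follows. \qed

\subsection{Proof of Proposition~\ref{prop:angular}}\label{app:angular}

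Set
\begin{equation}\label{eq:Y}
Y_i=\tfrac kn V_i,\qquad\widehat Y_i=\tfrac kn\widehat V_i,\qquad R_i=\max(\|Y_i\|,\tfrac12),\qquad\eps_i=\eta R_i^\gamma .
\end{equation}
Let $\Gamma_u=\{y:\|y\|\ge1,\ \theta(y)\in A_u(0)\}$, so that $\hPhi^\tau(H_u)=k^{-1}\sum_i\un\{\widehat Y_i\in\Gamma_u\}$.

\medskip
\noindent\textbf{Step 1: removing the ranks.} We claim that on the event of Lemma~\ref{lem:ranks}, for all $i$ and $u$,
\begin{equation}\label{eq:frame}
\un\{Y_i\in\Gamma_u^-\}\le\un\{\widehat Y_i\in\Gamma_u\}\le\un\{Y_i\in\Gamma_u^+\}.
\end{equation}
We drop the index $i$. If $\eps>1$, then $\|Y\|>1$, $A_u(\eps)=\Sp_+$ and $A_u(-\eps)=\emptyset$, so the outer terms of \eqref{eq:frame} are $0$ and $1$.

If $\eps\le1$, the lemma gives $\|Y-\widehat Y\|\le\frac23\eps\|\widehat Y\|$. The angle $\alpha\in[0,\pi/2]$ between the two vectors then has $\sin\alpha\le\frac23\eps$, so
\[
\|\theta(Y)-\theta(\widehat Y)\|=\frac{\sin\alpha}{\cos(\alpha/2)}\le\sqrt2\cdot\tfrac23\eps<\eps .
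\]
Hence
\[
\theta(Y)\in A_u(-\eps)\ \Longrightarrow\ \theta(\widehat Y)\in A_u(0)\ \Longrightarrow\ \theta(Y)\in A_u(\eps).
\]
Since $\eps=\eta\|Y\|^\gamma$ whenever $\|Y\|\ge1/(1+a)$, only the radii remain to be checked.
\begin{itemize}
\item If $\|Y\|\ge1/(1-a)$, then $1/\|\widehat Y\|\le(1+\eps)/\|Y\|\le1-a+\eta\le1$.
\item If $\|\widehat Y\|\ge1>\|Y\|$, then $\eps\le\eta$, so $\|Y\|\ge1-\frac23\eta\ge1-\frac a2\ge1/(1+a)$.
\end{itemize}
This proves \eqref{eq:frame}.

\medskip
\noindent\textbf{Step 2: counting i.i.d.\ points.} All the sets $\Gamma_u^\pm$ lie in $\{\|y\|\ge\frac12\}$. For $s>0$,
\[
\PP(\|V\|\ge s)\le\sum_j\E\min(1,V_j^2/s^2)\le d\int_0^1\frac{dz}{s\sqrt z}=\frac{2d}s .
\]
So the number $N$ of indices with $\|Y_i\|\ge\frac12$ is binomial with mean at most $4dk$. Since $\ell\le k$ by \eqref{eq:param}, Bernstein's inequality gives $|N-\E N|\le C\sqrt{dk\ell}$, and hence $N\le Cdk$, with probability at least $1-\delta_2/6$.

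Given $N$, these points are i.i.d.\ with law $Q=\mathcal L(Y_1\mid\|Y_1\|\ge\frac12)$. For each sign, $\Gamma_u^\pm$ is the intersection of a fixed set with the preimage of a linear halfspace of $\R^{d+1}$ under $y\mapsto(\theta(y),\|y\|^\gamma)$. Each of the two classes therefore has VC dimension at most $d+1$. Apply \eqref{eq:VC} to each, conditionally on $N$ and with $\delta=\delta_2/6$, and use $n\PP(Y_1\in\Gamma_u^\pm)=Q(\Gamma_u^\pm)\,\E N$. With probability at least $1-\delta_2/2$, for all $u$ and both signs,
\begin{equation}\label{eq:count}
\Big|\frac1k\sum_i\un\{Y_i\in\Gamma_u^\pm\}-\frac nk\PP(Y_1\in\Gamma_u^\pm)\Big|
\le\frac{C\sqrt{N(d+\ell)}+|N-\E N|}k\le Cd\sqrt{\frac\ell k}\le Cda .
\end{equation}

\medskip
\noindent\textbf{Step 3: the means.} By definition, $\frac nk\PP(Y_1\in\Gamma_u^\pm)$ is within $B(k,n)$ of
\[
\mu(\Gamma_u^\pm)=\int_0^{1\pm a}\Phi\big(A_u(\pm\eta s^{-\gamma})\big)\,ds ,
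\]
where we have substituted $s=1/r$. The integrand is at most $d$, and it is within $\min(d,c\eta s^{-\gamma})$ of $\Phi(A_u(0))=\Phi(H_u)$. Therefore
\begin{equation}\label{eq:gap}
|\mu(\Gamma_u^\pm)-\Phi(H_u)|\le da+\int_0^1\min(d,c\eta s^{-\gamma})\,ds .
\end{equation}
Summing \eqref{eq:frame} over $i$ and using \eqref{eq:count} and \eqref{eq:gap} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

In case 1, $k\eta^2\ge36(30+\sqrt\ell)^2$ and $a\ge4\eta/3$, so \eqref{eq:param} holds. In particular $\ell\le k$, which gives $\eta\le a\le C\sqrt{\ell/(k\tau)}$. The integral in $D$ equals $c\eta\,(1+\log(d/(c\eta)))$. Since $\eta\ge180/\sqrt k$, we have $1+\log(1/\eta)\le\log k$, and \eqref{eq:D} follows.

In case 2, \eqref{eq:param} holds by construction and the integral is at most $3c\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

The law will have independent coordinates at the scale of the sample, and nearly equal coordinates far beyond it. We identify $\Sp_+$ with the interval of angles $[0,\pi/2]$.

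Let $\Phi$ have constant density on $[3\pi/16,5\pi/16]$, normalized so that $\int w_j\,d\Phi=1$. Its mass is $m=\sqrt2\,(\pi/16)/\sin(\pi/16)<1.425$. The unit vector $w_0$ at angle $\pi/8$ has $\aD(w_0;\Phi)=0$.

Let $W$ have two independent unit Pareto coordinates. For an integer $T$, put $\tau=10/(9T)$ and $\Psi=T\,\PP(\|W\|\ge T,\ \theta(W)\in\cdot\,)$. As $T\to\infty$, $\Psi$ converges weakly to $\delta_{e_1}+\delta_{e_2}$. Writing $W_1=Ty$, dominated convergence gives
\[
T\,\PP\big(\|W\|\ge T,\ \tau\|W\|<W_2<W_1\big)\longrightarrow\int_1^\infty\frac9{10y}\,\frac{dy}{y^2}=0.45 .
\]
So $\Psi(\cdot\cap\Sp^\tau)$ converges weakly to $0.45\,(\delta_{e_1}+\delta_{e_2})$.

A half-plane $H_u$ that contains a point of $\Sp_+$ also contains the arc joining that point to $e_1$ or to $e_2$. Thus, if $\Phi(H_u)>0$, then $\Psi(H_u\cap\Sp^\tau)\ge0.45-o(1)$, uniformly in $u$. Since $\max(0.9,\ m-0.45)<0.98$, we can fix $T$ so large that Assumption~\ref{as:density} holds and
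\begin{equation}\label{eq:counter}
\sup_u|\Psi(H_u\cap\Sp^\tau)-\Phi(H_u)|<0.98,\qquad
\min\big(\Psi[0,\tfrac\pi8],\ \Psi[\tfrac\pi8,\tfrac\pi2]\big)>0.99 .
\end{equation}

Let $n=Tk$ with $k\to\infty$, and take $\rho=0.95\tau$, so that $k/n<\rho<\tau$ as \cite{CJLSS} requires. Let $V'$ have unit Pareto margins and angular measure $\Phi$. With $s=n^{-2}$ and all operations taken coordinatewise, define $X\sim P^{(n)}$ as the mixture
\[
1/X=\begin{cases}s/V'&\text{with probability }s,\\ s+(1-s)/W&\text{with probability }1-s.\end{cases}
\]
Then $X$ has unit Pareto margins and angular measure $\Phi$. It also satisfies \cite[Assumption 5.1]{CFMS}, by the proof in Section~\ref{app:tail}. Its law is within $2n^{-2}$ of that of $W$ in total variation, which has two consequences.
\begin{itemize}
\item Since $\eta,a\to0$, the argument of Section~\ref{app:tail} shows that $B(k,n)$ tends to the supremum in \eqref{eq:counter}.
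\item With probability tending to $1$, the sample coincides with a sample from $W$. By the Glivenko--Cantelli theorem for the margins and the law of large numbers, $\hPhi$ converges in probability to $\Psi$ on both arcs in \eqref{eq:counter}. Hence $\PP(\aD(w_0;\hPhi)>0.99)\to1$.
\end{itemize}
Take $h=1/n$, and take $t\ge3$ so large that $B_1(t/2)\le1/n$. Let $\Omega=\{tw_0\}$. With $\XpD{}^0_s$ in place of $\XpD{}^\tau_s$, the left side of \eqref{eq:main} exceeds $0.99-1/n$ with probability tending to $1$. The right side is at most $0.98+o(1)$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Slabs]\label{lem:slab}
Under Assumption~\ref{as:density}, for all $u\in\Sp$ and $\beta>0$,
\[
\Phi\{w:|\langle u,w\rangle|\le\beta\}\le2d^{3/2}M\beta .
\]
Moreover, $c\le4d^2M$.
\end{lemma}

\begin{proof}
For a Borel set $E\subset\Sp_+$, the cone $E^*=\{sw:0<s\le1,\ w\in E\}$ has volume $\sigma(E)/d$. Its projection along $e_j$ lies in that of $\Sp_+$, which has $(d-1)$-dimensional volume at most $\sigma(\Sp_+)$. By Fubini's theorem, if every line parallel to $e_j$ meets $E^*$ in length at most $\lambda$, then
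\begin{equation}\label{eq:fubini}
\Phi(E)\le\|\phi\|_\infty\,\sigma(E)\le dM\lambda .
\end{equation}
For the first claim, the cone lies in $\{|\langle u,y\rangle|\le\beta\}$. Choose $j$ with $|u_j|\ge d^{-1/2}$ and take $\lambda=2\sqrt d\,\beta$.

For the second, let $w\in\Sp^\tau$ belong to $A_u(\eps)\setminus A_u(-\eps)$. Either $|\langle u,w\rangle|\le\sqrt d\,\eps$, or the smallest coordinate of $w$ places it in one of the sets
\[
E_j=\{w\in\Sp_+:\tau<w_j\le\min(\tau+\eps,2^{-1/2})\}.
\]
The first possibility has mass at most $2d^2M\eps$. Along a line parallel to $e_j$, the function $\theta(y)_j$ is nondecreasing, with derivative $(1-\theta(y)_j^2)/\|y\|\ge\frac12$ on $E_j^*$. So \eqref{eq:fubini} applies to $E_j$ with $\lambda=2\eps$, and the $d$ sets $E_j$ together have mass at most $2d^2M\eps$.
\end{proof}

\begin{lemma}[Relative error of the ranks]\label{lem:ranks}
Assume \eqref{eq:param} and use the notation \eqref{eq:Y}. With probability at least $1-\delta_2/2$, every $i$ with $\eps_i\le1$ satisfies
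\[
\max_j\big|Y_{ij}/\widehat Y_{ij}-1\big|\le\tfrac23\eps_i,\qquad\text{and hence}\qquad\|Y_i-\widehat Y_i\|\le\tfrac23\eps_i\|\widehat Y_i\| .
\]
\end{lemma}

\begin{proof}
Let $G_j$ be the empirical distribution function of the uniform variables $U_{ij}=1/V_{ij}$, $i\le n$. For $s<s'$, given $G_j$ on $[s',1]$, the count $nG_j(s)$ is binomial with parameters $nG_j(s')$ and $s/s'$. So $G_j(s)/s$ is a reverse martingale. By Doob's inequality applied to $\exp(\pm\lambda G_j(s)/s)$, the Chernoff bounds at $s_0$ hold uniformly over $s\ge s_0$. This is Wellner's inequality:
\begin{equation}\label{eq:ratio}
\PP\Big(\sup_{s_0\le s\le1}|G_j(s)/s-1|>z\Big)\le2e^{-ns_0z^2/3},\qquad0<z\le1 .
\end{equation}
For $r=2^m$, $m\ge0$, apply it with $s_0=k/(nr)$ and $z=z_r:=\eta(r/2)^\gamma/\sqrt3$, whenever $z_r\le1$. With $L=k\eta^2/36\ge\ell+3>4$, the exponent is
\[
\frac{k\eta^2r^{2\gamma-1}}{9\cdot4^\gamma}\ge L\,2^{m/3}\ge L(1+m/5).
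\]
Summing over $j$ and $m$, the probability that any of these bounds fails is at most
\[
\frac{2de^{-L}}{1-e^{-L/5}}\le4de^{-L}\le\frac{\delta_2}2 .
\]

Suppose none fails, and let $\eps_i\le1$. Choose $r=2^m$ with $r/2\le R_i<r$. Then $z_r\le\eps_i/\sqrt3\le1$, and \emph{every} coordinate satisfies $U_{ij}\ge k/(nR_i)\ge k/(nr)$. Almost surely there are no ties, so $1/\widehat V_{ij}=(nG_j(U_{ij})+1)/(n+1)$, which is within $1/n$ of $G_j(U_{ij})$. Dividing by $U_{ij}$ gives
\[
\Big|\frac{Y_{ij}}{\widehat Y_{ij}}-1\Big|\le\Big|\frac{G_j(U_{ij})}{U_{ij}}-1\Big|+\frac1{nU_{ij}}\le\frac{\eps_i}{\sqrt3}+\frac{R_i}k .
\]
Finally, $R_i^{1-\gamma}\le\max(1,R_i^\gamma)\le1/\eta$, so $R_i/k\le\eps_i/(k\eta^2)\le\eps_i/144$. Since $1/\sqrt3+1/144<2/3$, the lemma follows.
\end{proof}

\end{document}
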